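# Exact machine learning of quantum many-body states from a constant number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Gneiting and Nori proved that a continuous family of $n$-qubit states with a constant number $m$ of parameters can be learned to uniform entrywise error $\varepsilon$, with failure probability $\delta$, from $N=\mathrm{poly}(\varepsilon^{-1},n,\log\delta^{-1})$ training states. We keep their data model and consider continuous families of ground states of an unknown $k$-body Hamiltonian. Its couplings are combinations of analytic basis functions, with at most $\Delta$ terms per qubit. We prove that $N=(2k-1)\Delta$ random training states determine the whole family *exactly*, with probability one. This number is independent of $\varepsilon$, $\delta$, $n$ and $m$, and is optimal up to a factor depending on $k$. No lower bound on the gap, genericity assumption or knowledge of the interaction graph is needed. For excited states, $(3k-1)\Delta$ samples suffice. For measured data, with $M$ unknown coefficients and gap $\gamma$, we show that $\tilde{\mathcal O}(M^5\gamma^{-2}\varepsilon^{-2})$ copies at adaptively chosen parameters give uniform trace-distance error $\varepsilon$ for every $m$. Without adaptivity, $2^{\Omega(m)}$ copies can be necessary.

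## I. Introduction

Preparing a many-body ground state is expensive. One would like to do it at only a few values of the Hamiltonian parameters and predict the state at all others. Huang *et al.* [1] gave a rigorous guarantee for local properties in a gapped phase, with $m^{\mathcal O(1/\varepsilon)}$ samples. Che, Gneiting and Nori [2] used positive good kernels to treat the full density matrix, with an error that is uniform in the parameters and with no gap assumption. Their bound is polynomial in $1/\varepsilon$, but its degree grows linearly with $m$, so $m$ must be constant.

For gapped lattice systems, Refs. [3–5] allow an extensive number of parameters at a cost that is quasi-polynomial in $1/\varepsilon$. Šmíd and Bondesan [6] learn equivariant systems from one state, with an average error that vanishes as $n\to\infty$. Duan, Mo and Luo [7] need $\mathcal O(\log^m(1/\varepsilon))$ states close to the target point when the Hamiltonian is known.

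Here we show that the number of training states need not grow with the accuracy, the system size or the number of parameters. The reason is that a stationary state imposes linear constraints on its Hamiltonian, and each constraint involves only a bounded number of coefficients. A constraint that holds at that many random points holds everywhere. The few-body constraints then force the state to be stationary for the fitted Hamiltonian, and continuity identifies the correct eigenstate.

The constraints are those of Bairey, Arad and Lindner [8], who built on Refs. [9, 10]. These works recover a Hamiltonian when it is the only solution up to scale, and Ref. [6] suggests using such a recovery for prediction. Uniqueness fails for many physical families, for instance those with a conserved charge, and we never assume it. Sontag [11] showed that an analytic model with $M$ unknowns is identified by $2M+1$ generic experiments. In a many-body system $M$ is extensive. Our contribution is to replace this global count by a local one.

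## II. Setting and model

The parameter space is $\mathcal X=[-1,1]^m$, with $m$ arbitrary. Fix a finite or countable *dictionary* $\Phi$ of real functions, each real-analytic on a neighborhood of $\mathcal X$. The set of all monomials is an example.

A *term* is a pair $(\phi,P)$, where $\phi\in\Phi$ and $P$ is a Pauli string of weight between $1$ and $k$. A list of terms is *admissible* if each qubit is acted on by at most $\Delta$ of them. An admissible Hamiltonian has the form
$$
H(x)=\sum_{a=1}^{M}h_a\,\phi_a(x)P_a,\qquad h_a\in\mathbb R, \tag{1}
$$
for such a list. For example, take a finite-range lattice model in which each coupling is a bounded-degree polynomial in boundedly many parameters. Then $\Delta=\mathcal O(1)$, however large $m$ is.

**Definition.** An *eigenstate family* is $\rho(x)=\Pi(x)/\mathrm{Tr}\,\Pi(x)$, where $\Pi(x)$ is a continuous family of nonzero orthogonal projectors on $\mathcal X$, and some admissible $H$ satisfies two conditions:

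1. $[H(x),\Pi(x)]=0$ for all $x\in\mathcal X$.
2. For at least one $x_*\in\mathcal X$, $\Pi(x_*)$ is the spectral projector of $H(x_*)$ for an interval $I$.

We put $w=2k-1$ if $I$ can be taken as $(-\infty,E]$, and $w=3k-1$ otherwise.

Every continuous family of pure ground states that is nondegenerate at one point qualifies, with $w=2k-1$. The gap may close elsewhere. The definition also covers degenerate ground spaces, excited states and bands of levels.

As in Theorem 1 of Ref. [2], the training set is $\mathcal S=\{x_i,\rho(x_i)\}_{i=1}^N$. The $x_i$ are drawn independently from a probability measure $\mu$ that has a density. The learner knows $k$, $\Delta$, $w$ and $\Phi$. It does not know the list of terms, the coefficients, $x_*$ or $\mu$. We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance.

## III. Local stationarity constraints (LSCs)

An admissible Hamiltonian $G$ *satisfies the LSCs at $x$* if
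$$
\mathrm{Tr}\big(\rho(x)[G(x),A]\big)=0\quad\text{for all Pauli strings $A$ of weight at most $w$}. \tag{2}
$$

We also use Rellich's theorem [12, Ch. II, Theorem 6.1]. A Hermitian matrix that is real-analytic in $t$ on an open interval can be written as
$$
\sum_j E_j(t)\,Q_j(t). \tag{3}
$$
Here the $E_j$ are real-analytic functions, no two of them identical. The $Q_j$ are real-analytic, mutually orthogonal projectors that sum to the identity.

The learner selects any admissible $G$ with the following properties.

(I) *Stationarity:* $G$ satisfies the LSCs at $x_1,\dots,x_N$.

(II) *Separation:* $\Pi(x_1)$ is a spectral projector of $G(x_1)$, that is, a sum of projectors onto full eigenspaces.

To predict at $x$, the learner decomposes $G(x_1+t(x-x_1))$ as in (3) and outputs
$$
\sigma_N(x)=\frac{1}{\mathrm{Tr}\,\Pi(x_1)}\sum_{j:\;Q_j(0)\le\Pi(x_1)}Q_j(1). \tag{4}
$$
This operator is positive. By (II) and the constancy of the ranks of the $Q_j$, its trace is exactly one.

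## IV. Results

**Theorem 1 (Exact learning from a constant number of states).**

**Given:** An unknown eigenstate family $\rho(x)$, with any $n$ and $m$, and a training set $\mathcal S$ as above.

**Goal:** With probability one, output an estimator such that
$$
\sigma_N(x)=\rho(x)\quad\text{for every }x\in\mathcal X .
$$

**Result (Sample complexity):** It suffices to take
$$
N=w\Delta . \tag{5}
$$
With probability one, a $G$ satisfying (I) and (II) exists, and every such $G$ achieves the goal through (4). Conversely, for the monomial dictionary, no learner achieves the goal for all families with fewer than $\Delta-1$ samples.

The measure $\mu$ may be supported on an arbitrarily small part of $\mathcal X$. Condition (I) uses only marginals on at most $w+k-1$ qubits. If $\rho(x_1)$ is a unique ground state, these marginals also determine $\Pi(x_1)$, since any state that shares them has the ground energy. Thus four-qubit marginals are sufficient data for unique ground states of two-body Hamiltonians.

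Theorem 1 uses exact training states, as does Theorem 1 of Ref. [2]. We next allow errors. Fix a known list of $M$ terms with $|\phi_a|\le1$ and $|\phi_a(x)-\phi_a(y)|\le C_L\|x-y\|_\infty$ on $\mathcal X$, where $C_L\ge1$. Write $H_g$ for (1) with coefficient vector $g$. For $0<\gamma\le1$, let $\mathcal C$ be the set of $g\in[-1,1]^M$ such that $H_g(x)$ has a unique ground state $\rho_g(x)$ with gap at least $\gamma$ for every $x$.

**Theorem 2 (Learning from imperfect data).**

**Given:** An unknown family $\rho=\rho_h$ with $h\in\mathcal C$. At each training point the learner receives a state $\hat\rho_i$ with $T(\hat\rho_i,\rho(x_i))\le\eta$.

**Goal:** For $0<\varepsilon\le\frac12$, output $g\in\mathcal C$ with $\sup_x T(\rho_g(x),\rho(x))\le\varepsilon$.

**Result (Sample complexity):**

(a) Suppose that the list is admissible and that $N=(2k-1)\Delta$ points are drawn from $\mu$. With probability one there is a finite $\kappa$ such that $\eta\le\gamma\varepsilon/(8M\kappa)$ suffices. The constant $\kappa$ depends on the family and the points, but not on $\varepsilon$.

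(b) For any list, with neither analyticity nor a bound on $\Delta$, it suffices to use
$$
N=\mathcal O\Big(M\log\frac{M}{\gamma\varepsilon}\,\log\frac{2MC_L}{\gamma}\Big)
$$
adaptively chosen points, with $\eta=\tilde\Theta(\gamma\varepsilon M^{-3/2})$. With probability at least $1-\delta$, these data can be obtained by single-copy measurements on $\tilde{\mathcal O}(M^5\gamma^{-2}\varepsilon^{-2})$ copies in total.

The tildes hide logarithms of $M$, $C_L$, $1/\gamma$, $1/\varepsilon$ and $1/\delta$. In (b) one may list all $k$-body strings times all monomials of bounded degree. For fixed $k$, the number of copies is then $\mathrm{poly}(n,m,\gamma^{-1},\varepsilon^{-1})$, so inverse-polynomial gaps are allowed. Adaptivity cannot be removed from this statement.

**Theorem 3 (Nonadaptive sampling needs exponentially many copies).** For every $m$ there is a class $\mathcal C$ with $n=2m$, $k=3$, $\Delta=\mathcal O(1)$, $C_L=2$ and $\gamma=\Omega(n^{-2})$ for which the following holds. Suppose a learner fixes its training points in advance, possibly at random, and achieves uniform trace-distance error $1/3$ with probability $2/3$ on every member of $\mathcal C$. Then it needs at least $2^m/(36m)$ copies, even if it measures them jointly.

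The proofs are in Appendices B–D.

## V. Comparison with existing results

The table lists the number of training points.

| Reference | Target | $m$ | Error | $N$ |
|---|---|---|---|---|
| [1] | local properties, gapped | any | mean square | $m^{\mathcal O(1/\varepsilon)}$ |
| [3] | local properties, gapped | any | mean square | $\log(n/\delta)\,2^{\mathrm{polylog}(1/\varepsilon)}$ |
| [4] | local properties, one phase | any | uniform | $\mathrm{polylog}(n/\delta)\,2^{\mathrm{polylog}(1/\varepsilon)}$ |
| [5] | local properties, gapped | any | mean square | $\log(1/\delta)\,2^{\mathrm{polylog}(1/\varepsilon)}$ |
| [2] | full state, Lipschitz | constant | uniform, entrywise | $\tilde{\mathcal O}\big(\varepsilon^{-2m-2}(n+\log\frac1\delta)\big)$ |
| Thm. 1 | full state, eigenstate family | any | zero | $w\Delta$ |
| Thm. 2(b) | full state, gap $\gamma$ | any | uniform, trace distance | $\tilde{\mathcal O}(M)$, adaptive |

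Refs. [1, 3–5] allow general smooth couplings and noisy random samples, and they run in time polynomial in $n$. Our guarantees concern sample complexity. Evaluating (4) can take exponential time, as can the full-state estimator of Ref. [2].

Theorem 1 assumes a Hamiltonian structure that Ref. [2] does not. Some structure is unavoidable. For arbitrary Lipschitz families, $\Omega(\varepsilon^{-m})$ points are needed, by the classical argument of hiding a bump in an empty cell [13]. Appendix D shows that analyticity of the dictionary cannot be weakened to smoothness.

The generality of Ref. [2] can still be retained by a standard nearest-neighbor safeguard. Let the matrix entries be $C_L$-Lipschitz in $\|\cdot\|_\infty$ and let $\mu$ be uniform. Cut $\mathcal X$ into $K=\lceil4C_L/\varepsilon\rceil^m$ equal cubes. If $N\ge K\ln(K/\delta)$, every cube contains a training point with probability at least $1-\delta$. Run our protocol with a finite dictionary. If it fails, or if its output differs entrywise by more than $\varepsilon/2$ from a training state in the same cube, output that training state. The resulting error is at most $\varepsilon$ for every Lipschitz family, and an exact prediction is never overridden.

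## VI. Analytical demonstration

Consider a disordered version of the Ising line of the $XY$ chain studied in Ref. [2]:
$$
H=-\sum_{j=1}^{n-1}J_jX_jX_{j+1}-\sum_{j=1}^{n}B_jZ_j .
$$
Let each $J_j$ and each $B_j>0$ be an unknown affine function of its own parameter. Then $m=2n-1$, $k=2$ and $\Delta=6$. The Perron–Frobenius theorem in the $X$ basis shows that the ground state is unique, and hence continuous.

The LSC for $A=Y_jX_{j+1}$ reads
$$
J_{j-1}\langle X_{j-1}Z_jX_{j+1}\rangle+J_j\langle Z_j\rangle-B_j\langle X_jX_{j+1}\rangle+B_{j+1}\langle Y_jY_{j+1}\rangle=0 .
$$
The expectation values depend on all $m$ parameters, but the equation is linear in only eight unknowns.

By Theorem 1, **18 random ground states determine all the others**, for every chain length. This includes the critical region and the ordered side, where the gap is exponentially small. On the square lattice, with couplings of either sign, $\Delta=10$ and 30 states suffice.

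## VII. Conclusion

For continuous eigenstate families, the number of training states is set by the number of terms per qubit. With measured data and an inverse-polynomial gap, uniform learning of the full ground state takes polynomially many copies for any number of parameters, provided that the training points are chosen adaptively. It remains open to identify broad classes of systems for which the constant $\kappa$ of Theorem 2(a) is polynomially bounded.

## Appendix A: List of symbols

| Symbol | Meaning |
|---|---|
| $n$, $m$, $N$ | numbers of qubits, parameters and training points |
| $k$, $\Delta$, $M$ | maximal term weight, terms per qubit, total number of terms |
| $w$ | maximal weight of a test operator in (2) |
| $H$, $G$ | true and fitted Hamiltonians |
| $\Pi(x)$ | projector onto the support of $\rho(x)$ |
| $\gamma$, $\eta$, $\varepsilon$ | gap, data error, prediction error |

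## Appendix B: Proof of Theorem 1

### 1. Summary of main ideas

Continuity prevents $\Pi(x)$ from jumping between the branches in (3), so it is analytic along lines (Lemmas 1 and 2). A sum rule turns the LSCs into exact commutation (Lemma 3). A dimension count, made separately for each test operator, extends the LSCs from the training points to all of $\mathcal X$ (Lemma 4).

Let $G$ be admissible and commute with $\Pi$ throughout $\mathcal X$. Call $y$ *regular for $G$* if $\Pi(y)$ is a spectral projector of $G(y)$. Equivalently, the restrictions of $G(y)$ to the range and to the kernel of $\Pi(y)$ have disjoint spectra. These spectra vary continuously, so the regular set is relatively open.

### 2. From continuity to analyticity

**Lemma 1.** Let $G$ be as above, let $y$ be regular for $G$, and let $z\in\mathcal X$. Put $x(t)=y+t(z-y)$ and decompose $G(x(t))$ as in (3). Then
$$
\Pi(x(t))=\sum_{j:\;Q_j(0)\le\Pi(y)}Q_j(t),\qquad 0\le t\le1 .
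$$
Moreover, $x(t)$ is regular for all but finitely many $t\in[0,1]$.

*Proof.* The $E_j$ are distinct analytic functions on a neighborhood of $[0,1]$. They therefore take pairwise distinct values outside a finite set $F\subset[0,1]$.

For $t\notin F$, each $Q_j(t)$ is a spectral projector of $G(x(t))$, so it commutes with $\Pi(x(t))$. Hence $\nu_j(t)=\mathrm{Tr}[\Pi(x(t))Q_j(t)]$ is an integer for $t\notin F$. Since $\nu_j$ is continuous on $[0,1]$, it is constant.

The range of $Q_j(0)$ lies in one eigenspace of $G(y)$. By regularity it lies in either the range or the kernel of $\Pi(y)$. In the first case $\nu_j=\mathrm{Tr}\,Q_j$, so $Q_j(t)\le\Pi(x(t))$ for all $t$. In the second case $\nu_j=0$, so $Q_j(t)\Pi(x(t))=0$ for all $t$. As $\sum_jQ_j=1$, the formula follows. It shows that $x(t)$ is regular for $t\notin F$. ∎

**Lemma 2.** Almost every point of $\mathcal X$ is regular for $H$. If the entries of a matrix $O(x)$ are analytic on a neighborhood of $\mathcal X$, then $f(x)=\mathrm{Tr}[\Pi(x)O(x)]$ either vanishes identically on $\mathcal X$ or has a zero set of Lebesgue measure zero.

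*Proof.* A Borel set that meets every ray from a fixed point in finitely many points has measure zero, by integration in polar coordinates. Since $x_*$ is regular and $\mathcal X$ is compact and convex, Lemma 1 gives the first claim.

Suppose $f\not\equiv0$. By continuity, $f$ is nonzero on a set of positive measure, so $f(y)\ne0$ at some regular point $y$. By Lemma 1, $f$ is analytic on every closed segment in $\mathcal X$ that starts at $y$. It thus has finitely many zeros on each of them, which gives the second claim. ∎

### 3. From local constraints to commutation

The identity below is the energy-weighted sum rule, familiar from the single-mode approximation [14]. Commutators of true and fitted Hamiltonians also appear in learning from Gibbs states [15].

**Lemma 3.** If an admissible $G$ satisfies the LSCs at every $x\in\mathcal X$, then $[G(x),\Pi(x)]=0$ for every $x\in\mathcal X$.

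*Proof.* If $I=(-\infty,E]$, set $K(x)=H(x)$. Otherwise let $\bar E$ be the midpoint of the smallest and largest eigenvalues of $H(x_*)$ in $I$, and set $K(x)=(H(x)-\bar E)^2$.

In both cases $K(x)$ commutes with $\Pi(x)$. Also, there is a number $c$ such that $K(x_*)<c$ on the range of $\Pi(x_*)$ and $K(x_*)>c$ on its kernel. This says that $(1-2\Pi)(K-c)$ is positive definite at $x_*$. By continuity it remains so on a relatively open set $U\ni x_*$.

Pauli strings with disjoint supports commute. Therefore $[K(x),G(x)]$ is a linear combination of strings of weight at most $2k-1$ in the first case and $3k-1$ in the second. The LSCs give $\mathrm{Tr}(\Pi[G,[K,G]])=0$.

Fix $x\in U$ and take a common orthonormal eigenbasis $\{|\alpha\rangle\}$ of $K$ and $\Pi$. Let $K_\alpha$ be the eigenvalues of $K$, and let $\mathcal J$ index the range of $\Pi$. Since $[G,[K,G]]=2GKG-G^2K-KG^2$,
$$
0=2\sum_{\alpha\in\mathcal J}\sum_{\beta}(K_\beta-K_\alpha)|G_{\alpha\beta}|^2
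=2\sum_{\alpha\in\mathcal J,\ \beta\notin\mathcal J}(K_\beta-K_\alpha)|G_{\alpha\beta}|^2 .
$$
The terms with $\beta\in\mathcal J$ have canceled in pairs. Every remaining difference $K_\beta-K_\alpha$ is positive, so every remaining $G_{\alpha\beta}$ is zero. Thus $[G,\Pi]=0$ on $U$.

In a fixed basis, each entry of $[G(x),\Pi(x)]$ has the form treated in Lemma 2. It vanishes on $U$, which has positive measure, so it vanishes on $\mathcal X$. ∎

### 4. Bounding the number of samples

**Lemma 4.** Let $N\ge w\Delta$. With probability one, every admissible $G$ that satisfies the LSCs at $x_1,\dots,x_N$ satisfies them on all of $\mathcal X$.

*Proof.* Fix an admissible list and a Pauli string $A$ of weight at most $w$. Let $V$ be the real linear span of the functions
$$
x\mapsto i\,\phi_a(x)\,\mathrm{Tr}\big(\rho(x)[P_a,A]\big).
$$
At most $w\Delta$ terms overlap $A$, and the others contribute zero. Hence $\dim V\le w\Delta$. Since $\mathrm{Tr}\,\Pi$ is constant and $\mu$ has a density, Lemma 2 shows that each nonzero element of $V$ is nonzero $\mu$-almost everywhere.

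Let $V_j\subseteq V$ consist of the functions that vanish at $x_1,\dots,x_j$, with $V_0=V$. Condition on these points. If $V_j$ contains some $f\neq0$, then $f(x_{j+1})\ne0$ almost surely, and so $\dim V_{j+1}<\dim V_j$. It follows that $V_N=\{0\}$ almost surely.

There are only countably many pairs of a list and a string $A$. With probability one, $V_N=\{0\}$ for all of them at once. If $G$ satisfies the LSCs at the training points, then $i\,\mathrm{Tr}(\rho(x)[G(x),A])$ belongs to the corresponding $V_N$, and hence vanishes identically. ∎

We can now prove (5). The true Hamiltonian satisfies (I), because $\mathrm{Tr}(\rho[H,A])=\mathrm{Tr}([\rho,H]A)=0$. It satisfies (II) almost surely by Lemma 2. So a valid $G$ exists.

Let $G$ be any valid choice. By Lemmas 4 and 3, it commutes with $\Pi$ throughout $\mathcal X$. By (II), the point $x_1$ is regular for $G$. Lemma 1 with $y=x_1$ and $z=x$ shows that (4) equals $\rho(x)$.

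If the list of terms is known, (I) is a linear system for the coefficients, and almost every solution satisfies (II). Indeed, (II) says that the characteristic polynomials of the two blocks of $G(x_1)$ have nonzero resultant. This resultant is a polynomial on the solution space and is nonzero at $H$.

### 5. Lower bound

Let $n=m=1$ and $\Delta\ge2$. Take $H(x)=-Z-p(x)X$, where $p$ is a polynomial of degree at most $\Delta-2$. This Hamiltonian is admissible. Its unique ground state has Bloch vector proportional to $(p(x),0,1)$, so knowing the state is equivalent to knowing $p(x)$.

Give the $\Delta-1$ coefficients of $p$ independent Gaussian distributions. Conditioned on $N\le\Delta-2$ samples, $p$ is a nondegenerate Gaussian on an affine space of positive dimension. Any guess for $p$ is therefore correct with probability zero. Hence every learner fails almost surely on some $p$. This completes the proof of Theorem 1. ∎

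## Appendix C: Proof of Theorem 2

### 1. Bounding the prediction error by energy fluctuations

Write $\rho(x)=|\psi(x)\rangle\langle\psi(x)|$ and $d_g(x)=T(\rho_g(x),\rho(x))$. For $u\in\mathbb R^M$, define the seminorm
$$
\|u\|_x=\big\|(1-\rho(x))H_u(x)|\psi(x)\rangle\big\| .
$$
Its square is the variance of $H_u(x)$ in the true state. Thus $\|u\|_x^2=u^{\mathsf T}\Gamma_xu$ for a real positive semidefinite matrix $\Gamma_x$. The diagonal entries of $\Gamma_x$ are at most one.

**Lemma 5.** For $g,g'\in\mathcal C$ and $x,y\in\mathcal X$,
$$
\gamma\,d_g(x)\sqrt{1-d_g(x)^2}\le\|g\|_x\le2M\,d_g(x), \tag{C1}
$$
$$
T(\rho_g(x),\rho_{g'}(y))\le\frac2\gamma\,\|H_g(x)-H_{g'}(y)\| . \tag{C2}
$$

*Proof.* Put $d=d_g(x)$. Measuring $H_g(x)$ in $\psi(x)$ gives its ground energy $E$ with probability $1-d^2$. Otherwise it gives a value in $[E+\gamma,E+2M]$. The variance is at most the mean squared distance from $E$, which is at most $4M^2d^2$. The variance also equals half the mean squared difference of two independent outcomes, so it is at least $\gamma^2d^2(1-d^2)$. This proves (C1).

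For (C2), call the two Hamiltonians $H_1,H_2$, with ground energies $E_1,E_2$ and ground vectors $\psi_1,\psi_2$. Then
$$
\gamma\sqrt{1-|\langle\psi_1|\psi_2\rangle|^2}\le\|(H_2-E_2)\psi_1\|=\|(H_2-H_1+E_1-E_2)\psi_1\|\le2\|H_1-H_2\|. \qquad∎
$$

Let $\mathcal V$ be the set of $g\in\mathcal C$ with $T(\rho_g(x_i),\hat\rho_i)\le\eta$ for all data received so far. It always contains $h$. For $g\in\mathcal V$, the triangle inequality and (C1) give
$$
d_g(x_i)\le2\eta,\qquad \|g\|_{x_i}\le4M\eta . \tag{C3}
$$
In both parts of the theorem, the learner outputs any element of $\mathcal V$.

### 2. Random training points

By (C2), $\rho$ is continuous, so it is an eigenstate family with $w=2k-1$. Work on the probability-one event of Lemma 4.

If $\|u\|_{x_i}=0$ for all $i$, then $H_u$ satisfies the LSCs at the training points. Lemmas 4 and 3 then give $\|u\|_x=0$ for all $x$. The seminorms $\sup_x\|u\|_x$ and $\max_i\|u\|_{x_i}$ on $\mathbb R^M$ therefore have the same kernel. Hence there is a finite $\kappa\ge1$ such that
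$$
\sup_x\|u\|_x\le\kappa\max_i\|u\|_{x_i}\quad\text{for all }u .
$$

Let $g\in\mathcal V$ and $\eta\le\gamma\varepsilon/(8M\kappa)$. By (C1) and (C3),
$$
d_g(x)\sqrt{1-d_g(x)^2}\le 4M\kappa\eta/\gamma\le\varepsilon/2<\tfrac12
$$
for all $x$. So the continuous function $d_g$ never equals $1/\sqrt2$. Since $d_g(x_1)\le2\eta<1/\sqrt2$, it stays below that value on $\mathcal X$. The same inequality now gives $d_g\le\varepsilon/\sqrt2$, which proves (a).

### 3. Adaptive training points

We combine bisection with a determinant potential, which is a standard tool for linear bandits [16]. Set
$$
\tau=\frac{\gamma\varepsilon}{6},\quad L=\Big\lceil\log_2\frac M\tau\Big\rceil,\quad R=4ML,\quad D=\Big\lceil\log_2\frac{16MC_L}{\gamma}\Big\rceil,\quad \eta=\frac{\tau}{4M\sqrt{2R}} .
$$
Note that $L\ge4$ and $\eta\le\varepsilon/4$. The learner queries $x=0$ and then repeats the following round.

1. If $T(\rho_g(y),\rho_{g'}(y))\le\varepsilon$ for all $g,g'\in\mathcal V$ and all $y\in\mathcal X$, stop.
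2. Otherwise choose a violating triple and query $y$. One of the two hypotheses, say $g$, is at distance greater than $\varepsilon/2$ from the answer. At $0$ its distance from the data is at most $\eta\le\varepsilon/2$.
3. Keep this $g$ fixed and bisect the segment from $0$ to $y$ with $D$ queries. Maintain one endpoint where the distance between $\rho_g$ and the data is at most $\varepsilon/2$, and one where it exceeds $\varepsilon/2$. Call the final endpoint of the second kind $z$.

If the learner stops, its output is correct because $h\in\mathcal V$. It remains to bound the number of rounds.

By (C2), the function $t\mapsto d_g(ty)$ is Lipschitz with constant $4MC_L/\gamma$. Its values at the two final endpoints differ by at most $1/4$. Hence
$$
\frac\varepsilon4\le\frac\varepsilon2-\eta\le d_g(z)\le\frac\varepsilon2+\eta+\frac14\le\frac58 .
$$
Inequality (C1) then gives
$$
\|g\|_z\ge\frac{\sqrt{39}}{32}\,\gamma\varepsilon\ge\tau . \tag{C4}
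$$

Suppose that $R$ rounds are completed, with hypotheses $g_r$ and endpoints $z_r$. Define
$$
\lambda=\frac{\tau^2}{2M},\qquad W_r=\lambda\,\mathbb 1+\sum_{j=1}^{r}\Gamma_{z_j}.
$$
At the start of round $r$, the hypothesis $g_r$ belonged to $\mathcal V$, and $z_1,\dots,z_{r-1}$ had been queried. By (C3) and (C4),
$$
g_r^{\mathsf T}W_{r-1}g_r\le\lambda M+R(4M\eta)^2=\tau^2\le g_r^{\mathsf T}\Gamma_{z_r}g_r .
$$
The positive semidefinite matrix $W_{r-1}^{-1/2}\Gamma_{z_r}W_{r-1}^{-1/2}$ thus has an eigenvalue of at least one. It follows that $\det W_r\ge2\det W_{r-1}$, and so $\det W_R\ge2^R\lambda^M$.

On the other hand, $\mathrm{Tr}\,W_R\le M(\lambda+R)$, so $\det W_R\le(\lambda+R)^M$. Taking $M$th roots gives
$$
16^L\le1+\frac R\lambda=1+\frac{8LM^2}{\tau^2}\le1+8L\,4^L,
$$
which is false for $L\ge4$. Fewer than $R$ rounds are therefore completed, and $N\le1+R(D+1)$.

### 4. Bounding the number of copies

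This step is standard hypothesis selection over a net; compare Refs. [17, 18]. We use the classical-shadow theorem [19]. For $K$ Hermitian operators with $\mathrm{Tr}\,O^2\le1$, random Clifford measurements on $\mathcal O(\theta^{-2}\log(2K/\delta'))$ copies estimate all expectation values within $\theta$, with probability at least $1-\delta'$.

Fix a queried point $x$ and put $\theta=\eta/5$. By (C2), the set $\{\rho_g(x):g\in\mathcal C\}$ contains a $\theta$-net of at most $\lceil4M/(\gamma\theta)\rceil^M$ pure states. For each pair $\sigma,\sigma'$ in the net, there is a rank-one projector $O$ with $\mathrm{Tr}[O(\sigma-\sigma')]=T(\sigma,\sigma')$. Estimate all these projectors within $\theta$. Let $\hat\rho$ be the net element whose largest discrepancy from the estimates is smallest.

Some net element $\sigma$ is within $\theta$ of $\rho(x)$, and its discrepancy is at most $2\theta$. Hence $T(\hat\rho,\sigma)\le4\theta$ and $T(\hat\rho,\rho(x))\le\eta$. With $\delta'=\delta/[1+R(D+1)]$, each point costs $\tilde{\mathcal O}(M\eta^{-2})=\tilde{\mathcal O}(M^4\gamma^{-2}\varepsilon^{-2})$ copies. A union bound over the $\tilde{\mathcal O}(M)$ points completes (b). ∎

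## Appendix D: Proof of Theorem 3

We use a weighted version of Kitaev's domain-wall clock [20]. For $a_1,\dots,a_n\in[-1,1]$, put $|v_j\rangle=|1\rangle-a_j|0\rangle$ and
$$
H=\sum_{j=1}^{n-1}|01\rangle\langle01|_{j,j+1}+\sum_{j=1}^{n}|1\rangle\langle1|_{j-1}\otimes|v_j\rangle\langle v_j|_j\otimes|0\rangle\langle0|_{j+1}.
$$
The factors on the nonexistent qubits $0$ and $n+1$ are omitted.

**Ground state and gap.** The span of the states $|1^\ell0^{n-\ell}\rangle$, $0\le\ell\le n$, is invariant. On its orthogonal complement, the first sum gives $H\ge1$. On the span, a vector with amplitudes $u_\ell$ has energy
$$
\sum_{j=1}^n|u_j-a_ju_{j-1}|^2 .
$$
So the ground state is unique, with unnormalized amplitudes $u_0=1$ and $u_\ell=a_1\cdots a_\ell$.

On the hyperplane $u_0=0$, the energy is $\|(1-S)u\|^2$, where $S$ is a weighted shift with $\|S\|\le1$ and $S^n=0$. The geometric series gives $\|(1-S)^{-1}\|\le n$. By the min–max principle, the gap is at least $n^{-2}$.

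**The families.** Let $n=2m$. For $z\in\{\pm1\}^m$ and $s\in\{\pm1\}$, choose
$$
a_j=\frac{1+z_jx_j}{2}\ \ (j\le m),\qquad a_{m+1}=s,\qquad a_j=1\ \ (j>m+1).
$$
After multiples of the identity are dropped, all these Hamiltonians use one list of terms. It consists of Pauli strings on the qubits $j-1,j,j+1$, multiplied by $1$ or, for $j\le m$, by $x_j$ or $x_j^2$. The coefficients are bounded by an absolute constant. Rescaling by that constant puts all the families in one class $\mathcal C$ with the stated parameters.

Let $q_z(x)$ be the weight of the normalized ground state on $\ell>m$. The ground states for $s=+1$ and $s=-1$ have overlap $1-2q_z(x)$. At $x=z$ this overlap is $1/(2m+1)$, so their trace distance exceeds $2/3$. Given $z$, a prediction with uniform error $1/3$ therefore reveals $s$.

**Indistinguishability.** Since $u_0=1$, we have $q_z(x)\le m\prod_{j\le m}a_j^2$. For uniformly random $z$ and any fixed $x$,
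$$
\mathbb E_z\,q_z(x)\le m\prod_{j=1}^m\frac{1+x_j^2}{4}\le m\,2^{-m}.
$$

Suppose that the learner takes $N_c$ copies at points $y_1,\dots,y_{N_c}$, with repetitions allowed. These points are independent of $z$ and $s$. Let $T_z$ be the trace distance between the joint states of all copies for the two signs. Then
$$
T_z^2=1-\prod_i\big(1-2q_z(y_i)\big)^2\le4\sum_iq_z(y_i).
$$
Averaging over $z$ and the points gives $\mathbb E\,T_z\le(4N_c\,m\,2^{-m})^{1/2}$.

By Helstrom's bound, a uniformly random $s$ can be guessed with probability at most $(1+\mathbb E\,T_z)/2$, even when $z$ is known. Success probability $2/3$ requires $\mathbb E\,T_z\ge1/3$, and hence $N_c\ge2^m/(36m)$. ∎

The same construction shows why Theorem 1 needs an analytic dictionary. For $j\le m$, take $a_j=\chi(x_j)$, where $\chi$ is smooth, takes values in $[0,1]$, vanishes on $[-1,0]$ and has $\chi(1)=1$. The two signs then give identical states unless all $x_j>0$. Even with exact data, $\Omega(2^m)$ uniformly random samples are needed.
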